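# How narrow can a network be under a requirements layer? A trichotomy for CCN⁺

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neuro-symbolic AI; Machine learning with requirements; Multi-label classification; Sigmoid bottleneck; Sign rank

## Abstract

The requirements layer of CCN⁺ makes the predictions of a neural network comply with propositional requirements. It also lets the network delegate some labels to others, which should make a smaller network sufficient. In this paper, we ask how many units the last hidden layer needs so that each of the $N$ admissible label sets can be predicted, assuming affine logits with unrestricted real weights and the best label ordering. We determine the worst-case answer, up to constant factors, for every finite Boolean constraint language. Exactly three growth rates occur: $\Theta(\log N)$, as for hierarchies, binary clauses and parity requirements; $\Theta(\log^2 N)$, as for Horn rules with two premises; and $\Theta(\sqrt N)$, as for arbitrary clauses with three literals. Without the layer, parity and Horn requirements can need width polynomial in $N$, and arbitrary requirements can need width linear in $N$. We also give Horn requirements for which one ordering needs at most two units and another needs $\Omega(N^{1/12})$.

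## 1. Introduction

A multi-label classifier usually ends with one affine function and one sigmoid per label, all reading the same hidden layer. If that layer is narrow, some label sets are never predicted, whatever the input. This is the *sigmoid bottleneck* [3]. Up to an additive one, the width needed for a given family of label sets is its sign rank, which can be linear in the size of the family [4].

CCN⁺, introduced by Giunchiglia, Tatomir, Stoian and Lukasiewicz [1], adds a layer that enforces propositional requirements by computing the labels in a fixed order. Its authors observe on a two-label problem that the network learns to *delegate*: where one label determines another, the network no longer needs to get the second one right. They also observe that the benefit depends on the ordering, and they leave the choice of ordering open.

In this paper, we ask how much of the bottleneck delegation can remove. Let $N$ be the number of label sets that satisfy the requirements. We study the least width of the last hidden layer for which CCN⁺ can predict all of them, with no restriction on the weights. The main contributions are as follows.

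- We prove that, for every finite Boolean constraint language, the worst-case width under the best ordering is $\Theta(\log N)$, $\Theta(\log^2N)$ or $\Theta(\sqrt N)$, and we say which languages have which rate (Theorem 1).
- We give orderings that achieve these rates. The upper bounds do not depend on the number of labels or on the length of the clauses.
- We show that the layer, and the choice of ordering, can each reduce the width from polynomial in $N$ to constant (Example 2).

Most of the work lies in the lower bounds. They must hold for all orderings, including those that exploit the auxiliary labels needed to write the requirements in a given language.

Section 2 fixes the notation. Section 3 states the trichotomy and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2. Preliminaries and notation

Let $\mathcal A$ be a finite set of labels and $\Pi$ a consistent set of clauses over $\mathcal A$. A *model* is an assignment $y\in\{0,1\}^{\mathcal A}$ that satisfies $\Pi$. We identify it with its set of true labels. We write $\mathcal S$ for the set of models and $N=|\mathcal S|$. Logarithms are in base 2.

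**The layer.** Given a linear ordering $\lambda$ of $\mathcal A$, CCN⁺ eliminates the labels by resolution, from last to first. Let $\Pi_A$ be the clause set reached when $A$ is the last remaining label. Its models are the restrictions of the members of $\mathcal S$ to the labels up to $A$ [7]. The clauses of $\Pi_A$ containing $A$ (resp., $\neg A$) are read as a set $\mathcal R_A^+$ (resp., $\mathcal R_A^-$) of rules with that head. Given network outputs $h_A\in[0,1]\setminus\{1/2\}$, the layer computes $\mathrm{ReqL}_A=\min(\max(h_A,b_A^+),b_A^-)$, where

$$b_A^+=\max_{r\in\mathcal R_A^+}\min_{l\in body(r)}\mathrm{ReqL}_l,\qquad b_A^-=1-\max_{r\in\mathcal R_A^-}\min_{l\in body(r)}\mathrm{ReqL}_l .$$

Here $\mathrm{ReqL}_{\neg B}=1-\mathrm{ReqL}_B$, $\max\emptyset=0$ and $\min\emptyset=1$. The label $A$ is *predicted* if $\mathrm{ReqL}_A>1/2$.

**Width.** The *width* $w_\lambda(\Pi)$ is the least $w$ for which there are affine functions $f_A:\mathbb R^w\to\mathbb R$ and points $z_y\in\mathbb R^w$ such that, for each $y\in\mathcal S$, all $f_A(z_y)$ are non-zero and the layer predicts $y$ from $h_A=\mathrm{sigmoid}(f_A(z_y))$. Set $w(\Pi)=\min_\lambda w_\lambda(\Pi)$.

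Thus, with fewer than $w(\Pi)$ units in the last hidden layer, some model is never predicted, whatever the ordering and the weights. With $w(\Pi)$ units, a network whose earlier layers map each data point with ground truth $y$ to $z_y$ makes no error.

**Languages.** A *constraint language* $\Gamma$ is a finite set of Boolean relations. A set of *$\Gamma$-requirements* consists of constraints $R(A_1,\dots,A_k)$ with $R\in\Gamma$, each written as clauses over its own labels. Labels may be repeated or left unconstrained. Let $W_\Gamma(N)$ be the maximum of $w(\Pi)$ over all consistent sets of $\Gamma$-requirements with at most $N$ models.

A Boolean operation *preserves* $\Gamma$, or is a *polymorphism* of $\Gamma$, if every relation of $\Gamma$ is closed under its coordinatewise application. The models of any $\Gamma$-requirements are then closed under it too. We write $\mathrm{maj}$ for ternary majority. The sets closed under $\wedge$ are those defined by Horn clauses.

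## 3. The width of CCN⁺

### 3.1. Basic case

Consider the requirement $\neg A_1\vee A_2$, with $A_1$ first. To predict $\{A_1,A_2\}$, the network only needs $h_{A_1}>1/2$. To predict either of the other two models, it must get both labels right.

In general, call $A$ *free at* $y\in\mathcal S$ if some model agrees with $y$ on all labels before $A$ and differs from $y$ at $A$. The other labels are *delegated*.

**Lemma 1.** *The layer predicts $y\in\mathcal S$ if and only if thresholding $h$ gives $y_A$ at every label $A$ that is free at $y$.*

**Proof.** No value computed by the layer equals $1/2$, so thresholding commutes with $\min$, $\max$ and negation. Assume inductively that the predictions before $A$ extend to a model. They do not extend with $A=0$ exactly when they satisfy the body of a rule in $\mathcal R_A^+$, that is, when $b_A^+>1/2$. Likewise, they do not extend with $A=1$ exactly when $b_A^-<1/2$. Hence the layer follows $h_A$ if both values are possible, and otherwise takes the only possible value. □

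The optional saturation step of [1] does not change whether some body is satisfied, so Lemma 1 also holds with saturation. By the lemma, $w_\lambda(\Pi)$ is the least dimension in which one can achieve

$$(2y_A-1)\,f_A(z_y)>0\quad\text{whenever $A$ is free at }y. \tag{1}$$

Zeros at the other pairs $(y,A)$ can be removed by perturbing the biases. Negating a label in all models does not change the width.

The next lemma applies the classical polynomial construction for sparse sign vectors [3,4] to the free labels only.

**Lemma 2.** *If every model has at most $k$ free true labels, then $w_\lambda(\Pi)\le 2k$.*

**Proof.** Number the labels $1,\dots,n$. For a model $y$, list its free true labels, padded with zeros, as $t_1,\dots,t_k$. The polynomial $\frac12-\prod_i(t-t_i)^2$ is positive at these labels and negative at all others. For $k\geq1$, its leading term is $-t^{2k}$. Let $z_y$ hold its other $2k$ coefficients, and let $f_t(z)=-t^{2k}+\sum_{i<2k}z_it^i$. For $k=0$, take $f_t=-1$. □

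**Example 1.** Take labels $A_u$ for $u\in\mathbb F_2^d$, with the requirements $A_u\oplus A_v\oplus A_{u+v}=0$. The $N=2^d$ models form a Hadamard matrix, whose sign rank is at least $\sqrt N$ [6]. A network without the layer thus needs width at least $\sqrt N-1$. With the layer, width $\log N$ suffices (Theorem 2).

**Example 2.** Order the $n=q^2+q+1$ points of a projective plane of order $q\ge3$ arbitrarily. Call a set of points admissible if it has at most three elements, or if it is an initial segment of a line together with at most one further point. There are $N=O(q^6)$ admissible sets, and they are closed under intersection.

Take one label for each point. For each admissible $Z$, add a label $s_Z$ that is true when all points of $Z$ are. The resulting $N$ label sets are closed under intersection, so they are the models of Horn requirements.

1. Put the labels $s_Z$ first, by decreasing $|Z|$. The first true label of each model implies all its other true labels. By Lemma 2, the width is at most 2.
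2. Put the points first, in their order. At the model given by a whole line, every point is free. The incidence matrix of the plane has sign rank at least $n^{1/4}$ [5, Theorem 7], so the width is $\Omega(N^{1/12})$. The same lower bound holds without the layer.

### 3.2. General case

**Theorem 1.** *Let $\Gamma$ be a finite Boolean constraint language. As $N\to\infty$:*

1. *if $\Gamma$ is preserved by $\mathrm{maj}$, $x\oplus y\oplus z$, $x\wedge(y\vee z)$ or $x\vee(y\wedge z)$, then $W_\Gamma(N)=\Theta(\log N)$;*
2. *otherwise, if $\Gamma$ is preserved by $\wedge$ or $\vee$, then $W_\Gamma(N)=\Theta(\log^2N)$;*
3. *otherwise, $W_\Gamma(N)=\Theta(\sqrt N)$.*

*The lower bounds are attained with $N^{O(1)}$ labels and constraints.*

The first case includes binary clauses, parity requirements, and hierarchies together with all-negative clauses. The single rule $A_1\wedge A_2\to A_3$ gives a language in the second case. The language of all three-literal clauses is in the third.

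We begin with the three upper bounds.

**Theorem 2.** *If $\mathcal S$ is closed under one of the four operations in case 1, then $w(\Pi)\le2\log(N+1)$.*

**Proof.** Suppose first that $\mathcal S$ is closed under $x\oplus y\oplus z$. Then it is a coset of a linear space $V$. At every model, the free labels are the leading positions of the non-zero vectors of $V$. There are $\dim V=\log N$ of them, and one unit for each suffices.

Suppose next that $\mathcal S$ is closed under $x\wedge(y\vee z)$, and hence under $\wedge$. Order the labels by increasing number of models that contain them. Let $P$ be the set of free true labels of a model $y$, and take $A,B\in P$ with $A$ before $B$. Since $B$ is free, $A$ does not imply $B$. Nor does $B$ imply $A$, since by the choice of ordering they would then be equivalent.

By intersecting models, we therefore obtain, for each $A\in P$, a model that meets $P$ exactly in $\{A\}$. Applying $(z,z')\mapsto y\wedge(z\vee z')$ repeatedly, we obtain every non-empty subset of $P$ in this way. Thus $2^{|P|}-1\le N$, and Lemma 2 applies.

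The operation $x\vee(y\wedge z)$ is handled by negating all labels. For $\mathrm{maj}$, negate labels so that the all-zero assignment is a model. Then $\mathcal S$ is closed under $x\wedge y=\mathrm{maj}(x,y,0)$, and hence under $x\wedge\mathrm{maj}(x,y,z)=x\wedge(y\vee z)$. □

**Theorem 3.** *If $\mathcal S$ is closed under $\wedge$ or under $\vee$, then $w(\Pi)\le2\lceil4\log N\rceil(1+\log N)$.*

**Proof.** By negating all labels, assume closure under $\wedge$. Also assume $N\ge2$. Discard the labels that are always false, and keep one *representative* from each class of equivalent labels. Put the discarded labels last, so that they are never free. A representative is determined by the least model containing it, so there are at most $N$ representatives. Order them uniformly at random.

Fix a model $y$, and let $y^*$ be its set of representatives. Let $C_0$ be the least model. While $y^*\not\subseteq C_i$, let $A_{i+1}$ be the first label of $y^*\setminus C_i$, and let $C_{i+1}$ be the least model containing $C_i\cup\{A_{i+1}\}$. Any other label of $y^*$ is implied by those $A_j$ that precede it, so it is delegated. It thus suffices to bound the number of steps.

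The event that $A_1,\dots,A_i$ take given values is invariant under permutations of $y^*\setminus C_i$. Hence, conditionally on this event, $A_{i+1}$ is uniform in $y^*\setminus C_i$.

Divide the steps into phases. A phase starts with a remainder $D=y^*\setminus C_i$ and ends when the remainder has size at most $|D|/2$. There are at most $1+\log N$ phases. We can simulate a phase by independent uniform draws from $D$, ignoring those that already belong to the current model.

If a phase has more than $k=\lceil4\log N\rceil$ steps, then its first $k$ draws all lie in a model that contains less than half of $D$. This has probability at most $N2^{-k}$. Summing over all models $y$ and all phases gives a failure probability of at most $N^2(1+\log N)2^{-k}\le1/N$. Otherwise, Lemma 2 applies with $k(1+\log N)$ in place of $k$. □

**Theorem 4.** *For all consistent $\Pi$ and all orderings $\lambda$, $w_\lambda(\Pi)\le2\lceil\sqrt N\rceil$.*

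**Proof.** Let $s=\lceil\sqrt N\rceil$, and number the labels $1,\dots,n$ in order. An assignment to an initial segment of the labels is a *heavy prefix* if at least $s$ models extend it. The empty prefix is heavy. Distinct maximal heavy prefixes have disjoint sets of extensions, so there are $k\le s$ of them. Choose models $c_1,\dots,c_k$ that extend them.

Let the longest heavy prefix of a model $y$ have length $j$. It is a prefix of some $c_i$. If $j<n$, fewer than $s$ models agree with $y$ up to $j+1$, and each later free label excludes at least one of them. So $y$ has at most $s$ free labels $t>j$. Choose a polynomial $Q$ of degree less than $s$ with $Q(t)=2y_t-1$ at these labels.

For a number $K>1$, define linear functions on $\mathbb R^{k+s}$ by

$$f_t(\alpha,\beta)=\sum_{a=1}^k\alpha_a(2c_{a,t}-1)+K^t\sum_{d<s}\beta_dt^d .$$

In $z_y$, let $\alpha$ be the $i$-th unit vector, and let $\beta$ hold the coefficients of $K^{-j-1/2}Q$. Then

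$$f_t(z_y)=(2c_{i,t}-1)+K^{t-j-1/2}Q(t).$$

For large $K$, the first term determines the sign when $t\le j$, and the second determines it at the free labels $t>j$. One value of $K$ serves all models, so (1) holds. □

## 4. Lower bounds for every ordering

### 4.1. Gadgets and counting

We use two facts from Post's classification of Boolean clones [8].

- **(P1)** If $\Gamma$ is preserved by $\wedge$ but not by $x\wedge(y\vee z)$, then every polymorphism is a constant or a conjunction of a non-empty set of its arguments.
- **(P2)** If $\Gamma$ is preserved by none of $\wedge$, $\vee$, $\mathrm{maj}$ and $x\oplus y\oplus z$, then every polymorphism is a constant, a projection or a negated projection.

For a finite set $D$, the *indicator instance* $I_D$ [9] has a label $v_f$ for each $f\in\{0,1\}^D$. It contains the constraint $R(v_{f_1},\dots,v_{f_k})$, for $R\in\Gamma$, whenever $(f_1(d),\dots,f_k(d))\in R$ for all $d\in D$. Its models are exactly the polymorphisms with arguments indexed by $D$. In all copies of such instances, we use two shared labels $F$ and $T$ for the all-zero and the all-one $f$.

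**Lemma 3.** *Consider a satisfiable system of constraints on Boolean variables, with $M$ solutions, in which every variable occurs.*

1. *Under the hypothesis of (P1), suppose that every constraint is a gate $c=a\wedge b$, where the constant $0$ may be used. Then there are $\Gamma$-requirements on the variables and $F,T$ with at most $M+2$ models. Those with $(F,T)=(0,1)$ are exactly the solutions.*
2. *Under the hypothesis of (P2), each constraint can be replaced by a gadget of $\Gamma$-requirements on its variables, $F$, $T$ and private labels, giving at most $2M+2$ models in total. Each solution extends uniquely to a model with $(F,T)=(0,1)$. The gadget depends only on the relation of the constraint, and in these models its private labels are functions of the variables of the constraint.*

**Proof.** In both cases, $F=T$ forces every indicator instance to be a constant, which accounts for at most two models.

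For 1, take $I_{\{1,2,3\}}$, with labels indexed by subsets of $\{1,2,3\}$. Substitute $a,b,c$ for $v_{23},v_{13},v_3$, and $F$ for $v_{12},v_1,v_2$. The conjunction over a set $J$ has $(F,T)=(0,1)$ and makes $v_I$ true exactly when $J\subseteq I$. It survives the substitution exactly when $3\in J$. The four such sets $J$ give the four solutions of $c=a\wedge b$. Use $F$ for the constant $0$.

For 2, consider a constraint $R(x_1,\dots,x_k)$, and take $I_R$. For each $i$, add a copy of $I_{\{0,1\}}$ whose two non-constant labels are $x_i$ and $v_{f_i}$, where $f_i(d)=1-d_i$ for $d\in R$. If $(F,T)=(0,1)$, all these instances are projections. Then $v_f=f(d)$ for a single $d\in R$, and $x_i\ne v_{f_i}$ gives $x=d$. Every $d\in R$ arises in this way. If $(F,T)=(1,0)$, all instances are negated projections, so the model is the complement of one with $(F,T)=(0,1)$. □

We identify positive signs with 1 and negative signs with 0. Warren's theorem [10] states that $k\ge v$ real polynomials of degree at most $d$ in $v$ variables have at most $(4edk/v)^v$ sign patterns without zeros.

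Call a real $n\times\rho$ matrix $H$ *generic* if all its $\rho\times\rho$ minors are non-zero. Let $V(H)$ be the set of sign vectors without zeros of $Hz$, for $z\in\mathbb R^\rho$. We need two standard facts.

- **(C1)** On any $G\ge2\rho$ coordinates, $V(H)$ has at most $2\sum_{i<\rho}\binom{G-1}{i}\le2^{G-1}$ patterns [11].
- **(C2)** If $\binom n\rho\ge n\rho$, there are at most $(4en^\rho)^{n\rho}$ sets $V(H)$ with $H$ generic (cf. [12]).

To see (C2), note that a sign vector is missing from $V(H)$ exactly when it agrees in sign with a linear dependence among some $\rho+1$ rows (Gordan's theorem). By Cramer's rule, $V(H)$ is thus determined by the signs of the minors, to which Warren's theorem applies.

### 4.2. Horn requirements

**Theorem 5.** *If $\Gamma$ is preserved by $\wedge$ but not by $x\wedge(y\vee z)$, then $W_\Gamma(N)=\Omega(\log^2N)$.*

We first construct a lattice of size $2^{O(L)}$ in which the join of random elements grows $\Omega(L^2)$ times. We then hide many random copies of it among the same labels, so that every ordering looks random to some copy. Throughout, $L$ is a sufficiently large integer.

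Let $U=[L]\times[L]$, and call $k$ the *level* of $(k,i)$. For $0\le j\le L$, the *$j$-weight* of $C\subseteq U$ is $\sum_{(k,i)\in C}\max(k-j,0)$. Let $\mathcal F_j$ consist of the sets that contain all elements of level at most $j$ and have $j$-weight at most $L$. Let $\mathcal L=\bigcup_j\mathcal F_j$.

The family $\mathcal L$ contains $\emptyset$, $U$ and all singletons. It is closed under intersection, since $C\in\mathcal F_j$ and $C'\in\mathcal F_{j'}$ with $j\le j'$ give $C\cap C'\in\mathcal F_j$. The *join* of some of its members is the least member containing them. Moreover,

$$|\mathcal F_j|\le2^L\prod_{s\ge1}(1+2^{-s})^L\le(2e)^L,\qquad\text{so}\qquad|\mathcal L|\le8^L .$$

Define a distribution $\mu$ on $\mathcal L$ as follows. Choose the singleton $\{(k,i)\}$ with probability $2^{-k}/L$. With the remaining probability $2^{-L}$, choose a uniform member of $\mathcal L$. Every member has probability at least $16^{-L}$.

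In a sequence $\sigma_1,\sigma_2,\dots$ of members, call $t$ *new* if $\sigma_t$ is not contained in the join of its predecessors. At most $L^2$ indices are new.

**Lemma 4.** *Among $p\ge2^L$ independent draws from $\mu$, the expected number of new indices is at least $L^2/600$.*

**Proof.** Let $4\le j\le L/2$ and $2^{j-4}L<t\le2^{j-3}L$. The probability that an earlier draw used the uniform option is at most $t2^{-L}\le1/4$. The expected total $j$-weight of the other earlier draws is at most $t\sum_{s\ge1}s2^{-j-s}\le L/4$.

By Markov's inequality, with probability at least $1/2$ all earlier draws therefore lie in one member of $\mathcal F_j$. That member contains at most $L/2$ elements of level $j+2$. The draw $\sigma_t$ is the singleton of one of the others with probability at least $2^{-j-3}$. So $t$ is new with probability at least $2^{-j-4}$. Each $j$ contributes at least $L/256$, and we sum over $j$. □

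**Proof of Theorem 5.** *Blocks.* Take a prime $p$ with $32^L\le p\le2\cdot32^L$. The *points* are the elements of $X=\mathbb F_p^2$. The *blocks* are the graphs of the $p^7$ polynomials of degree at most 6. Each block has $p$ points, and two blocks share at most 6.

For every block $b$ and every $x\in b$, independently choose $\sigma_b(x)\sim\mu$ and a uniform *role* among *on*, *tied* and *spare*. For $C\in\mathcal L$ and a set $E$ of at most one spare point of $b$, put

$$Y_b(C,E)=\{x\in b:x\text{ is on}\}\cup\{x\in b:x\text{ is tied and }\sigma_b(x)\subseteq C\}\cup E .$$

Let $R_b$ be the set of triples $(x,x',x'')\in b^3$ for which the rule $x\wedge x'\to x''$ holds in every $Y_b(C,E)$.

With probability at least $1-p^78^L\exp(-2^L/3)=1-o(1)$, the following event occurs:

(∗) In every block, each member of $\mathcal L$ equals $\sigma_b(x)$ for some tied $x$.

Assume (∗), and let $Y\subseteq b$ be non-empty and closed under the rules $R_b$. If $Y$ has two spare points, then $Y=b$. In any case, $Y$ contains all on points. With any two tied points, it contains all tied points whose value is contained in the join of their values, and by (∗) one of these has exactly that value. So the tied part of $Y$ is empty or equals that of some $Y_b(C,\emptyset)$. Hence at most $2+(8^L+1)(p+1)\le p^2$ subsets of $b$ are closed under $R_b$.

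*The requirements.* Let $\mathcal K$ consist of all intersections of non-empty families of sets $R_b$. A member other than the sets $R_b$ lies in $(b\cap b')^3$ for two distinct blocks, so $|\mathcal K|=O(p^{14})$.

Introduce a *context label* $k_K$ for each $K\in\mathcal K$. For a set $Z$ of triples, let $k[Z]$ be the label of the least member of $\mathcal K$ containing $Z$, or the constant $0$ if there is none. Impose the gates

$$k[K\cup K']=k_K\wedge k_{K'}\qquad(K,K'\in\mathcal K).$$

In a solution, either all context labels are false, or the true ones are those with $K\subseteq K_0$ for some $K_0\in\mathcal K$. Each of these possibilities satisfies the gates. Call $K_0$ the *context*, and take it to be empty in the first case. Then $c_\tau:=k[\{\tau\}]$ is true exactly when the triple $\tau$ belongs to the context.

The *main labels* are $v_x$, $u_{xx'}$ and $g_\tau$, for all $x,x'\in X$ and $\tau=(x,x',x'')\in X^3$. There are $n\le3p^6$ of them. Impose the gates

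$$u_{xx'}=v_x\wedge v_{x'},\qquad g_\tau=u_{xx'}\wedge c_\tau,\qquad g_\tau=g_\tau\wedge v_{x''},\qquad v_x=v_x\wedge c_{(x,x,x)} .$$

Let $\Pi$ be obtained by Lemma 3.1. The context labels and the set $Y=\{x:v_x=1\}$ determine a solution. For context $R_b$, the possible sets $Y$ are the subsets of $b$ closed under $R_b$. For any other context, there are at most $2^6$ possible sets. Under (∗), $\Pi$ thus has $O(p^{16})=2^{O(L)}$ models. It also has $2^{O(L)}$ labels and constraints. Write $y_b(C,E)$ for the model with context $R_b$ and $Y=Y_b(C,E)$.

*Free labels in one block.* Fix an ordering of the main labels and a block $b$. The *indices* of a main label are the points in its subscript. Its *body* is $\{x\}$ for $v_x$, and $\{x,x'\}$ for $u_{xx'}$ and $g_{(x,x',x'')}$.

For $x\in b$, let $\ell(x)$ be the first main label whose indices all lie in $b$ and whose body contains $x$. List the points of $b$ as $x_1,\dots,x_p$ in the order of $\ell(x)$, breaking ties in a fixed way. This list does not depend on the random choices.

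Call $t$ *good* if it is new in the sequence $\sigma_b(x_1),\sigma_b(x_2),\dots$, the point $x_t$ is not on, and all other indices of $\ell(x_t)$ are on. Given $\sigma_b$, a new index is good with probability at least $2/27$. Put $\delta=1/16200$. By Lemma 4, the number $G$ of good indices has mean at least $2\delta L^2$. Since $G\le L^2$,

$$\Pr[G\ge\delta L^2]\ge\delta. \tag{2}$$

For good $t$, the label $\ell(x_t)$ has the same value as $v_{x_t}$ in all models $y_b(C,E)$. Indeed, its other indices are on. If it is $g_\tau$, then the head of $\tau$ is $x_t$ or is on, so $\tau\in R_b$. The labels $\ell(x_t)$ for good $t$ are distinct, since $x_t$ is the only index that is not on.

We claim that, for good $t$, the label $\ell(x_t)$ is free at $y_b(U,\emptyset)$, wherever the remaining labels are placed in the ordering.

- If $x_t$ is spare, the witness is $y_b(U,\{x_t\})$.
- If $x_t$ is tied, the witness is $y_b(C,\emptyset)$, where $C$ is the join of $\sigma_b(x_1),\dots,\sigma_b(x_{t-1})$.

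In both cases, the witness agrees with $y_b(U,\emptyset)$ on $v_{x_1},\dots,v_{x_{t-1}}$ and differs on $v_{x_t}$. The two models agree on $F$, $T$ and the context labels. A main label with an index outside $b$ is false in both. Any other main label before $\ell(x_t)$ has its body in $\{x_1,\dots,x_{t-1}\}$, so it has the same value in both. This proves the claim.

The value of $\ell(x_t)$ in $y_b(U,\emptyset)$ is 1 if $x_t$ is tied and 0 if it is spare. Conditionally on $\sigma_b$ and on the set of on points, these $G$ values are independent fair bits.

*The union bound.* Let $\rho=\lfloor\delta L^2/2\rfloor$. Fix an ordering of the main labels and a set $V=V(H)$, where $H$ is a generic $n\times\rho$ matrix with rows indexed by the main labels. Say that $b$ *refutes* this pair if no vector of $V$ has the $G$ values above at the labels $\ell(x_t)$.

By (2) and (C1), each block refutes the pair with probability at least $\delta/2$. These events are independent, since each depends only on the choices in its own block. So the pair escapes refutation with probability at most $\exp(-\delta p^7/2)$. By (C2), the number of pairs is at most

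$$n!\,(4en^\rho)^{n\rho}=2^{O(p^6L^5)} .$$

Since $p\ge32^L$, there is an outcome in which (∗) holds and every pair is refuted.

Suppose that $w(\Pi)<\rho$ for this outcome. Take the coefficient vectors of the functions $f_\ell$ of the main labels, including the biases, and pad them to length $\rho$. Perturb them to a generic matrix $H$ without changing any of the finitely many signs $f_\ell(z_y)$. By (1), no block refutes the resulting pair, a contradiction. Hence $w(\Pi)\ge\rho=\Omega(L^2)$. Taking $L$ to be a small constant times $\log N$ completes the proof. □

### 4.3. All remaining languages

**Theorem 6.** *If $\Gamma$ is preserved by none of $\wedge$, $\vee$, $\mathrm{maj}$ and $x\oplus y\oplus z$, then $W_\Gamma(N)=\Omega(\sqrt N)$.*

The idea is to take $m$ random strings of length $m$ and allow at most one exception to each, so that their bits are free. However, an auxiliary label might indicate whether there is an exception at a given position. An ordering could put such labels first and delegate the bits. To prevent this, we check the exceptions with a randomized group product, in the manner of Barrington [13] and Kilian [14].

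**Proof.** *The requirements.* Let $\alpha,\beta$ be distinct transpositions in $\mathrm{Sym}(3)$. Each group-valued variable below is encoded by three bits, and each constraint on it also requires a valid encoding.

The *masks* are bits $M_1,\dots,M_m$ and group elements $Q_{P,1},\dots,Q_{P,7}$ for each pair $P=\{j<k\}\subseteq[m]$. Put $Q_{P,0}=Q_{P,8}=1$. The other variables are bits $t_0,\dots,t_m$ and $X_1,\dots,X_m$, and group elements $G_{P,1},\dots,G_{P,8}$.

Choose independent uniform assignments $\omega_1,\dots,\omega_m$ to the masks. Impose three types of constraints, all of bounded arity.

1. $t_0=0$, $t_m=1$ and $t_{r-1}\le t_r$ for each $r\in[m]$. For each $r$ and each mask separately: if $t_{r-1}<t_r$, then the mask has its value in $\omega_r$.
2. For each $P=\{j<k\}$ and $s\in[8]$: $G_{P,s}=Q_{P,s-1}^{-1}\,a_s\,Q_{P,s}$. Here $a_1,\dots,a_8$ is the list $\alpha^{X_j},\alpha^{M_j},\beta^{X_k},\beta^{M_k}$ written twice.
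3. For each $P$: $G_{P,1}\cdots G_{P,8}=1$.

The product in type 3 equals $(\alpha^{X_j\oplus M_j}\beta^{X_k\oplus M_k})^2$. Since $\alpha\beta$ has order 3, it is 1 unless both $X_j\ne M_j$ and $X_k\ne M_k$. A solution is therefore given by an index $r\in[m]$, which fixes the masks, and an *exception* $j\in\{0,\dots,m\}$. Exception 0 means $X=M$. Exception $j\ge1$ means that $X$ and $M$ differ exactly at $j$.

Lemma 3.2 gives requirements $\Pi$ with at most $2m(m+1)+2$ models and with $O(m^3)$ labels and constraints. Let $y(r,j)$ be the model that extends the solution $(r,j)$.

Call the $O(m^2)$ labels in the gadgets of types 2 and 3 *main*. Assign each main label to one such constraint whose gadget contains it, and thereby to a pair $P$. Its value is a fixed function $\ell(\omega,j)$ of the mask assignment and the exception. The values of all other labels in $y(r,j)$ do not depend on $j$.

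*Sensitive labels are balanced.* For $j\ge1$, call a main label $\ell$ *sensitive to $j$* if $\ell(\omega,0)\ne\ell(\omega,j)$ for some $\omega$. For example, $X_j$ is sensitive to $j$. The pair $P$ of such a label contains $j$.

Let $\omega$ be uniform, put $\xi=(\ell(\omega,0),\ell(\omega,j))$, and let $\gamma=1/(2\cdot6^7)$. Write $Q_P=(Q_{P,1},\dots,Q_{P,7})$. We claim that:

- (a) each of the values $\xi=(0,1)$ and $\xi=(1,0)$ has probability at least $\gamma$;
- (b) $\xi$ is a function of $M$ and $Q_P$, and its conditional law given $M$ depends only on $M_j$.

Suppose that $\ell$ is assigned to a constraint of type 2. Then it is a function of $Q_P$ and of the bit that determines $a_s$. By sensitivity, this bit is $X_j$. It equals $M_j$ under exception 0 and $1-M_j$ under exception $j$. So $\xi$ is a function of $(M_j,Q_P)$, and its two components have the same law.

Suppose that $\ell$ is assigned to a constraint of type 3. Then it is a function of $G_P=(G_{P,1},\dots,G_{P,8})$. For every $M$ and every exception, $Q_P\mapsto G_P$ is a bijection onto the $6^7$ tuples with product 1. Hence the two components of $\xi$ have the same law, and $G_P$ is independent of $M$.

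Under exception 0, we have $a_1\cdots a_{s-1}=1$ for odd $s$, and thus $Q_{P,s-1}=G_{P,1}\cdots G_{P,s-1}$. Passing to exception $j$ multiplies $G_{P,s}$ on the left by $Q_{P,s-1}^{-1}\alpha Q_{P,s-1}$ for $s=1,5$, or by $Q_{P,s-1}^{-1}\beta Q_{P,s-1}$ for $s=3,7$. So $\xi$ is a function of the value of $G_P$ under exception 0.

This proves (b) in both cases. Since the components of $\xi$ have the same law, $(0,1)$ and $(1,0)$ are equally likely. Their probability is positive by sensitivity and is a multiple of $\gamma$, which proves (a).

*The union bound.* Let $q=\lceil m/2\rceil$. A *selection* consists of a set $J\subseteq[m]$ of size $q$ and, for each $j\in J$, a main label $\ell_j$ sensitive to $j$, such that these labels are assigned to distinct pairs. There are $2^{O(m\log m)}$ selections.

For a fixed selection, the $mq$ variables $\xi_{rj}=(\ell_j(\omega_r,0),\ell_j(\omega_r,j))$ are independent. Indeed, different $r$ use independent masks. For fixed $r$, they are independent given $M$, because they use different $Q_P$. By (b), each conditional law depends only on its own bit $M_j$, and these bits are independent.

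A matrix $\phi\in\{0,1\}^{[m]\times J}$ *fits* the selection if $\xi_{rj}\ne(1-\phi_{rj},\phi_{rj})$ for all $r$ and $j$. By (a), a fixed matrix fits with probability at most $(1-\gamma)^{mq}\le\exp(-\gamma m^2/2)$.

Choose $0<\varepsilon\le1/4$ with $2\varepsilon\ln(8e/\varepsilon)\le\gamma/4$, and put $\rho=\lfloor\varepsilon m\rfloor$. The entries of an $m\times q$ matrix of rank at most $\rho$ are quadratic polynomials in $v=\rho(m+q)$ variables. For large $m$, we have $\varepsilon m^2\le v\le2\varepsilon m^2\le mq$. By Warren's theorem, such matrices have at most

$$(8e/\varepsilon)^{2\varepsilon m^2}\le\exp(\gamma m^2/4)$$

sign patterns without zeros. So, for large $m$, there is an outcome in which none of these patterns fits any selection.

Suppose that $w_\lambda(\Pi)<\rho$ for this outcome and some $\lambda$. For each $j\in[m]$, let $\ell_j$ be the first main label sensitive to $j$. A pair is assigned to at most two of the indices $j$, so $q$ of them form a selection.

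The models $y(r,0)$ and $y(r,j)$ agree on all labels before $\ell_j$. Whenever they differ at $\ell_j$, that label is free at $y(r,0)$. By (1), the sign pattern of the matrix $\big(f_{\ell_j}(z_{y(r,0)})\big)_{r\in[m],\,j\in J}$ therefore fits the selection. This matrix has rank at most $w_\lambda(\Pi)+1\le\rho$, a contradiction. Hence $w(\Pi)\ge\lfloor\varepsilon m\rfloor$, and we take $m=\lfloor\sqrt N/2\rfloor$. □

**Proof of Theorem 1.** The upper bounds are Theorems 2, 3 and 4.

For the lower bound in case 1, take $k=\lfloor\log N\rfloor$ unconstrained labels. All of them are free at every model. If $w<k$, some non-trivial combination $\sum_Ac_Af_A$ is constant. It cannot be both positive and negative, so one of the $2^k$ sign vectors is missed.

Case 2 follows from Theorem 5, after negating all labels if $\Gamma$ is preserved by $\vee$. Case 3 follows from Theorem 6. □

## 5. Related work

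Delegation was studied experimentally for normal rules in [2] and for propositional requirements in [1]. The guarantees in [1] concern coherence and the signs of gradients, and do not address the size of the network.

The closest work on width is by Grivas, Vergari and Lopez [3]. For a plain sigmoid layer, they relate reachable label sets to sign rank and show that $2k+1$ features suffice for all sets of at most $k$ labels. Weller et al. [15] use sign rank for embedding-based retrieval. In both settings, every entry of the sign matrix must be correct. Under CCN⁺, only the free entries must be, and Theorems 2–4 need no sparsity assumption on the label sets. Kim [16] studies the width of a softmax readout when constraints restrict the allowed tokens. We know of no earlier bounds on the width under a propositional requirements layer, or of a classification by constraint language.

Counting arguments for sign rank go back to Alon, Frankl and Rödl [4]. Alon, Moran and Yehudayoff [5] obtain families of large sign rank from random structure on the lines of a projective plane. Our blocks are in this spirit, and use the polynomial designs of Nisan and Wigderson [17]. The shattering argument in Theorem 2 is related to the use of minimal spanning sets for intersection-closed classes [18].

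Omitting the variables that earlier ones force is the idea of the satisfiability coding lemma [19]. Gui and Shen [20] analyze the decision rule of Lemma 1 from a different angle, namely how it propagates wrong answers. Our bounds use only that rule, so they hold for any layer that implements it. Finally, Theorem 1 is a classification in the style of Schaefer [21]: the polylogarithmic cases are his four non-trivial tractable classes, and full Horn expressiveness costs exactly one further logarithm.

## 6. Conclusions

We determined, for every finite Boolean constraint language, the worst-case width that CCN⁺ needs under its best label ordering. The proofs also indicate which orderings to use for this purpose. For hierarchies with exclusions, labels that occur in fewer models should come first. For Horn requirements, a random ordering, with duplicate and always-false labels placed last, achieves the worst-case optimal rate with high probability. For parity requirements and for unrestricted clauses, every ordering achieves the worst-case optimal rate.

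These results concern representation only. The constructions may need large weights, and we make no claim that training finds them. The instances for the two larger lower bounds are obtained probabilistically. It remains open how the three rates change under a margin condition, and what they become for non-sequential layers such as semantic probabilistic layers [22].

## References

[1] E. Giunchiglia, A. Tatomir, M.C. Stoian, T. Lukasiewicz, CCN⁺: a neuro-symbolic framework for deep learning with requirements, Int. J. Approx. Reason. (2024) 109124.

[2] E. Giunchiglia, T. Lukasiewicz, Multi-label classification neural networks with hard logical constraints, J. Artif. Intell. Res. 72 (2021).

[3] A. Grivas, A. Vergari, A. Lopez, Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification, in: Proceedings of AAAI, 2024.

[4] N. Alon, P. Frankl, V. Rödl, Geometrical realization of set systems and probabilistic communication complexity, in: Proceedings of FOCS, 1985.

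[5] N. Alon, S. Moran, A. Yehudayoff, Sign rank versus VC dimension, arXiv:1503.07648, 2016.

[6] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. Syst. Sci. 65 (2002).

[7] R. Dechter, I. Rish, Directional resolution: the Davis–Putnam procedure, revisited, in: Proceedings of KR, 1994.

[8] E.L. Post, The Two-Valued Iterative Systems of Mathematical Logic, Princeton University Press, 1941.

[9] P. Jeavons, D. Cohen, M. Gyssens, Closure properties of constraints, J. ACM 44 (1997).

[10] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Am. Math. Soc. 133 (1968).

[11] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965).

[12] J.E. Goodman, R. Pollack, Upper bounds for configurations and polytopes in $\mathbb R^d$, Discrete Comput. Geom. 1 (1986).

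[13] D.A. Barrington, Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹, J. Comput. Syst. Sci. 38 (1989).

[14] J. Kilian, Founding cryptography on oblivious transfer, in: Proceedings of STOC, 1988.

[15] O. Weller et al., On the theoretical limitations of embedding-based retrieval, arXiv:2508.21038, 2025.

[16] J. Kim, Constraint-aware training, arXiv:2610.02909, 2026.

[17] N. Nisan, A. Wigderson, Hardness vs randomness, J. Comput. Syst. Sci. 49 (1994).

[18] D. Helmbold, R. Sloan, M.K. Warmuth, Learning nested differences of intersection-closed concept classes, Mach. Learn. 5 (1990).

[19] R. Paturi, P. Pudlák, F. Zane, Satisfiability coding lemma, in: Proceedings of FOCS, 1997.

[20] Z. Gui, W. Shen, How much does one wrong answer cost? Error propagation in constraint pruning with noisy LLM oracles, arXiv:2610.25739, 2026.

[21] T.J. Schaefer, The complexity of satisfiability problems, in: Proceedings of STOC, 1978.

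[22] K. Ahmed, S. Teso, K. Chang, G. Van den Broeck, A. Vergari, Semantic probabilistic layers for neuro-symbolic learning, in: Proceedings of NeurIPS, 2022.
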